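\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\viol}{\mathrm{viol}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof That Minimizing Stakeholder Violations Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A developer who splits traffic among several versions of a system wants as few stakeholders as possible to object to the split. Teh and Goldberg (NeurIPS 2026) formalized this task as \textsc{Min-Viol} and proved that it is APX-hard, even with known requirements and binary utilities. We give a simpler proof. The support of the lottery serves as a hitting set, and there is one agent for each element and one for each set. The proof needs no auxiliary alternative, no duplicated agents, and no case distinction. The same instances give their W[2]-hardness theorem, for which they used a second reduction, and show that a small additive error linear in the number $n$ of agents is hard to achieve. A variant rules out approximation within $2^{\log^{1-c}n}$ for every constant $c\in(0,1)$ unless $\mathrm{P}=\mathrm{NP}$, which answers a question that they left open.
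\end{abstract}

\section{Introduction}

Suppose that a developer routes requests at random among three versions of an assistant. Each version was trained on the data of a different rights holder, who objects if that version receives any traffic. For each pair of versions, there is also a customer who wants at least a third of the traffic to go to that pair. An even split between two versions pleases all customers and upsets two rights holders. Running a single version upsets one rights holder and one customer. No split does better, for the same reason that one vertex cannot cover the edges of a triangle.

This is an instance of the model of \citet{choo2026}, in which each agent accepts a \emph{lottery} over alternatives when its expected utility reaches the agent's threshold. \citet{teh2026} studied \textsc{Min-Viol}, the problem of finding a lottery with the fewest rejections. Their opening result, and their reason for turning to structured instances and a convex surrogate, is that \textsc{Min-Viol} is APX-hard with full information and binary utilities. That theorem is the subject of this paper. We show that the example above, written for an arbitrary graph, already proves it.

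\subsection{Our Results}

\textbf{APX-hardness has a short proof.}
We prove Theorem~3.1 of \citet{teh2026} at full strength (Theorem~\ref{thm:apx}). The only outside result that the proof uses is the APX-hardness of \textsc{Minimum Vertex Cover}, from which the original proof also starts.

\textbf{The same instances give two more lower bounds.}
The reduction works for set families as well as graphs, so it proves W[2]-hardness in the number of violations (Corollary~\ref{cor:w2}). It creates only linearly many agents, so it also rules out additive error $\gamma n$ for some constant $\gamma>0$ (Corollary~\ref{cor:additive}).

\textbf{No constant factor is achievable.}
\citet[Section~3]{teh2026} left open whether the strong inapproximability known for general linear systems persists for lotteries. It does, even with binary utilities (Theorem~\ref{thm:strong}).

\subsection{Related Work}\label{sec:related}

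\textbf{Hardness for lotteries.}
\citet[Theorem~B.3]{choo2026} proved NP-hardness of exact optimization by a reduction from \textsc{Clique} with three types of agents. \citet{teh2026} obtained APX-hardness from vertex cover on cubic graphs. Theirs is the only earlier proof of APX-hardness that we know, and Section~\ref{sec:apx} compares it with ours.

\textbf{Unsatisfied inequalities and misclassified examples.}
Encoding a covering problem with one constraint per element and one per set is a classical idea. It underlies hardness results for minimizing the errors of a monomial \citep{angluin1988,kearns1993} or a halfspace \citep{hoffgen1995}, and the reduction of \citet{amaldi1998} from dominating set to minimizing the number of unsatisfied linear inequalities. We borrow this pattern, along with the standard step of repairing each missed set at unit cost. Those results do not concern binary utilities over a simplex. Our contribution is to observe that the pattern fits that setting with no extra gadget.

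\textbf{Stronger inapproximability.}
For general linear systems, approximating the number of unsatisfied constraints within $2^{\log^{1-c}n}$ would put NP in quasi-polynomial time \citep{arora1997,amaldi1998}. Theorem~\ref{thm:strong} starts instead from a result of \citet{dinur2004} on monotone formulas. Its reduction adapts the known route from these formulas to \textsc{Red-Blue Set Cover} \citep{carr2000,chlamtac2023} and on to \textsc{Positive-Negative Partial Set Cover} \citep{miettinen2008}.

\section{Preliminaries}\label{sec:prelims}

The alternatives are the elements of $[m]=\{1,\dots,m\}$, where $m\ge2$. A \emph{lottery} is a vector $\bx\in\mathbb{R}^m_{\ge0}$ whose entries sum to $1$. Its \emph{support} is $\{j:x_j>0\}$, and for $F\subseteq[m]$ we put $\bx(F):=\sum_{j\in F}x_j$.

\textbf{Agents.}
Each agent $i\in[n]$ has utilities $u_i\in[0,1]^m$ and a threshold $\tau_i\in(0,1]$, and accepts $\bx$ when $\langle u_i,\bx\rangle\ge\tau_i$. \citet{teh2026} impose two conventions. First, an agent must be \emph{nondegenerate}: it accepts some lotteries but not all. Second, its pair must be \emph{normalized}. If its acceptable set has nonempty interior relative to the simplex, this means that the entries of $u_i$ have minimum $0$ and maximum $1$. Otherwise, it means that $u_i$ is an indicator vector and $\tau_i=1$.

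All our agents have a requirement of the form $\bx(F)\ge\tau$, with $\varnothing\ne F\subsetneq[m]$ and $\tau\in(0,1]$. The utility vector is the indicator of $F$, so it is binary and the pair is normalized in either case. The agent is nondegenerate, as it accepts a point mass inside $F$ and rejects one outside. The requirement $\bx(F)=0$ also has this form, since it says $\bx([m]\setminus F)\ge1$.

\textbf{Objective.}
Let $\viol(\bx)$ count the agents who reject $\bx$, and let $\OPT$ be its least value. In \textsc{Min-Viol} with full information, all normalized pairs are given and the goal is to minimize $\viol$.

\textbf{Covering problems.}
A \emph{hitting set} of a family $\F$ of subsets of $[m]$ is a subset of $[m]$ that meets every member of $\F$. A \emph{vertex cover} is a hitting set of the edges of a graph. \textsc{Minimum Vertex Cover} is APX-hard, even on cubic graphs \citep{alimonti2000}. Deciding whether a family has a hitting set of size at most $v$ is W[2]-hard with parameter $v$ \citep{downey2013}.

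\section{APX-Hardness of \textsc{Min-Viol}}\label{sec:apx}

\begin{theorem}[{\citealp[Theorem~3.1]{teh2026}}]\label{thm:apx}
\textsc{Min-Viol} with full information is APX-hard, even if every utility is $0$ or $1$. Hence it has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Let $\F$ be a nonempty family of nonempty proper subsets of $[m]$. Create one agent for each of the requirements
\begin{equation}\label{eq:instance}
x_j=0\quad(j\in[m]),
\qquad\qquad
\bx(F)\ge 1/m\quad(F\in\F).
\end{equation}

Given a hitting set $C$, the uniform lottery on $C$ gives every $F\in\F$ probability at least $1/|C|\ge1/m$. It is therefore rejected by exactly $|C|$ agents, those of the elements of $C$.

Given a lottery $\bx$, take its support and add one element from each $F\in\F$ that the support misses. The result is a hitting set. Its size is at most $\viol(\bx)$, because the agent of each support element and the agent of each missed set reject $\bx$.

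Thus $\OPT$ is the minimum size of a hitting set, and any $\alpha$-approximate lottery yields an $\alpha$-approximate hitting set in polynomial time. Taking $\F$ to be the edge set of a graph with $m\ge3$ vertices and at least one edge gives an approximation-preserving reduction from \textsc{Minimum Vertex Cover}, which is trivial on all other graphs.
\end{proof}

\textbf{Comparison with the original proof.}
For a graph with $q$ vertices and edge set $E$, \citet{teh2026} place probability on the \emph{complement} of the cover. Their vertex agents require $x_j\ge1/q$, and their edge agents require $x_j+x_{j'}\le1/q$. These conditions pin each vertex outside the cover to probability exactly $1/q$, so an auxiliary alternative has to hold the remainder. Each edge agent is then copied $q^2$ times, and a lottery is decoded in one of two ways, according to whether some edge agent rejects it.

We make two changes (Table~\ref{tab:comparison}). Placing the probability on the cover itself leaves no cap on the alternatives in use, so there is no remainder to store. Repairing a missed edge with one vertex means that edge agents need no extra weight, which removes the copies and the case distinction.

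\begin{table}[ht]
\caption{The two reductions on a graph with $q$ vertices and edge set $E$.}
\label{tab:comparison}
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{teh2026} & This paper\\
\midrule
Alternatives & $q+1$ & $q$\\
Agents & $q+q^2|E|$ & $q+|E|$\\
Cases in decoding a lottery & two & one\\
W[2]-hardness & separate reduction & same reduction\\
Hardness of additive error $\gamma n$ & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Thresholds below $1$.}
The requirement $x_j=0$ has threshold $1$. The model allows this, but the argument does not depend on it. Replace $x_j=0$ by $x_j\le1/m^2$, and the support by $\{j:x_j>1/m^2\}$. The uniform lottery on $C$ has the same rejecting agents as before. A missed set $F$ has $\bx(F)\le|F|/m^2<1/m$, so its agent still rejects. The theorem therefore also holds with all thresholds in $(0,1)$, as they are in the original construction.

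\section{Further Hardness Results}\label{sec:further}

Nothing in this section is needed for Theorem~\ref{thm:apx}. We first draw two more conclusions from the instance \eqref{eq:instance}, and then modify it to obtain a larger gap.

\subsection{Few Violations and Additive Error}

\begin{corollary}[{\citealp[Theorem~4.6]{teh2026}}]\label{cor:w2}
With full information and binary utilities, deciding whether $\OPT\le v$ is W[2]-hard with parameter $v$.
\end{corollary}

\begin{proof}
A hitting set instance is trivial if it contains $\varnothing$ or has no member other than $[m]$. In any other instance the member $[m]$, if present, is redundant and can be deleted. The optimum of \eqref{eq:instance} is then the minimum size of a hitting set, so the parameter is unchanged.
\end{proof}

\begin{corollary}\label{cor:additive}
There is a constant $\gamma>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a lottery with at most $\OPT+\gamma n$ violations. This holds even with full information, binary utilities, and $\OPT\ge n/5$.
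\end{corollary}

\begin{proof}
Apply \eqref{eq:instance} to a cubic graph on $m$ vertices. It has $3m/2$ edges, so $n=5m/2$. A vertex covers three edges, so $\OPT\ge m/2=n/5$. A lottery with at most $\OPT+\gamma n$ violations thus gives a $(1+5\gamma)$-approximate vertex cover. For small enough $\gamma$, APX-hardness on cubic graphs rules this out unless $\mathrm{P}=\mathrm{NP}$.
\end{proof}

By Theorem~5.1 of \citet{teh2026}, exact optimization over $\mathcal{O}(m)$ sampled agents achieves error $\gamma n$ with any fixed confidence. Corollary~\ref{cor:additive} shows that this accuracy is computationally hard even when all agents are known. The original reduction does not show this, since its auxiliary alternative alone is rejected by only $\mathcal{O}(n^{1/3})$ agents.

\subsection{Beyond Constant Factors}

\begin{theorem}\label{thm:strong}
Fix $c\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates \textsc{Min-Viol} within a factor $2^{\log^{1-c}n}$, even with full information and binary utilities.
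\end{theorem}

\begin{proof}[Proof idea.]
In \eqref{eq:instance}, each element agent objects to one alternative. Letting an agent object to several allows alternatives to share their costs. We use this to encode a monotone AND--OR--AND formula. The alternatives are its innermost conjunctions, the agent of a variable objects to every conjunction containing that variable, and the agents of a disjunction require probability at least $1/m$ on its conjunctions. The optimum is then the least number of true variables in a satisfying assignment. Appendix~\ref{app:strong} gives the complete argument.
\end{proof}

\section{Conclusion}

Reading the support of a lottery as a hitting set proves both hardness theorems of \citet{teh2026} with one short reduction. The same two kinds of agents also give additive hardness and exclude every constant approximation factor.

\textbf{Limitations and extensions.}
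Our results concern computation with full information. We do not revisit the algorithms, sampling guarantees, or query lower bounds of \citet{teh2026}, whose proofs are independent of the hardness theorem. In particular, Corollary~\ref{cor:additive} is not a lower bound on sample size. Theorem~\ref{thm:strong} does not decide whether approximation within $n^{\delta}$ is NP-hard for some constant $\delta>0$.

\appendix

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

An instance of depth-three \textsc{Minimum Monotone Satisfying Assignment} is a formula
\[
\Phi=\bigwedge_{a=1}^{p}\ \bigvee_{j\in F_a}\ \bigwedge_{v\in T_j}y_v,
\]
where $p\ge1$, the \emph{terms} $T_1,\dots,T_t$ are nonempty sets with union $[q]$, and the \emph{clauses} $F_1,\dots,F_p$ are nonempty subsets of $[t]$. A set $Y\subseteq[q]$ \emph{satisfies} $\Phi$ if every clause contains some $j$ with $T_j\subseteq Y$. The goal is to find a smallest such set. Let $L:=q+t+p+1$ be the number of variables and gates.

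We use the following theorem of \citet{dinur2004}: for every constant $c'\in(0,1)$, no polynomial-time algorithm approximates this problem within $2^{\log^{1-c'}L}$ unless $\mathrm{P}=\mathrm{NP}$. (Their result even allows $c'$ to tend to zero slowly.)

\textbf{Construction.}
Let $m:=t+1$, and for $v\in[q]$ let $D_v:=\{j\in[t]:v\in T_j\}$. The last alternative serves only to make the nonempty sets $D_v$ and $F_a$ proper subsets of $[m]$. For each $v\in[q]$, create a \emph{variable agent} requiring $\bx(D_v)=0$. For each $a\in[p]$, create $q$ identical \emph{clause agents} requiring $\bx(F_a)\ge1/m$. Here we do use copies, in the same way as \citet{teh2026}. By Section~\ref{sec:prelims}, all agents are binary, normalized, and nondegenerate. Their number is $n=q(p+1)\le L^2$.

\textbf{From assignments to lotteries.}
Suppose that $Y$ satisfies $\Phi$. Then $J:=\{j\in[t]:T_j\subseteq Y\}$ meets every clause, so all clause agents accept the uniform lottery on $J$. If the agent of variable $v$ rejects this lottery, then $v\in T_j$ for some $j\in J$, and so $v\in Y$. The lottery thus has at most $|Y|$ violations.

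\textbf{From lotteries to assignments.}
Let $\bx$ be a lottery. If a clause agent rejects it, then $\viol(\bx)\ge q$, and we return the satisfying set $[q]$. Otherwise, we return $Y:=\{v:\bx(D_v)>0\}$, which has size $\viol(\bx)$. In this case every clause contains some $j$ with $x_j>0$. For such a $j$, every $v\in T_j$ has $\bx(D_v)\ge x_j>0$, so $T_j\subseteq Y$. Hence $Y$ satisfies $\Phi$.

\textbf{The approximation factor.}
The two optima are therefore equal, and an $\alpha$-approximate lottery yields an $\alpha$-approximate satisfying set in polynomial time. For all sufficiently large $L$,
\[
\log^{1-c}n\le(2\log L)^{1-c}\le\log^{1-c/2}L,
\]
and formulas with bounded $L$ can be solved by exhaustive search. A polynomial-time $2^{\log^{1-c}n}$-approximation for \textsc{Min-Viol} would thus imply $\mathrm{P}=\mathrm{NP}$, by the theorem of \citet{dinur2004} with $c'=c/2$. \qed

\end{document}
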